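# A sharp layer threshold for poor local minima of on-site Hamiltonians in augmented matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trainability of matrix product states (MPS) has recently been attributed to their movable orthogonality center. We determine how many trainable layers of gates can follow an MPS before poor local minima can appear for on-site Hamiltonians. The answer is one. With one layer of disjoint universal gates, of any size and geometry, every local minimum is global. With two suitably placed layers of four- and six-qubit gates, the Hamiltonian $-\sum_jZ_j$ has local minima at extensive excess energy, behind a barrier that does not shrink with system size. This holds at every bond dimension $D=2^k\geq4$. Larger gates bring these minima arbitrarily close to the infinite-temperature energy density, which is the worst possible. A similar construction traps every bounded nearest-neighbor qubit chain whose restrictions to intervals of $6(k-1)$ sites have nondegenerate ground states. Finally, when the MPS is replaced by a layer of six-qubit gates, gradient flow from a Haar-random start retains extensive excess energy with probability exponentially close to one.

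---

*Introduction.—*A variational ansatz is useful only if its energy can be minimized, and for quantum circuits a main obstacle is the presence of poor local minima. Anschuetz and Kiani established their prevalence statistically, under a local scrambling assumption [1]. Explicit examples are known for designed data sets [2] and for shallow circuits with one angle per gate [3]. Nemkov, Kiktenko and Fedorov found approximate minima at Clifford points, where a few terms are optimized and the rest stay at their average values, and conjectured exact ones in the barren plateau regime [4]. Global overparametrization is a remedy, but it generally takes exponentially many parameters [5].

Matrix product states (MPS) are optimized successfully in practice [6], although they are outputs of sequential circuits [7]. Zhang, Zhu, Liu, Zhang and Xiang recently proved that the distribution of their local minima does not depend on the orthogonality center [8]. Moving the center onto a single-site observable then reduces its minimization to a convex problem. They suggest enlarging the blocks of a circuit in preference to stacking layers, and they raise the extension to more general networks. A benign landscape is also known, under a minimum-norm condition, for least-squares fitting of tree tensor networks [9].

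The most direct extension keeps the MPS and appends trainable layers of gates. One such layer is already used in augmented tensor network methods [10, 11]. How many layers can be appended before even a noninteracting Hamiltonian acquires poor local minima?

In this work, we show that one layer is always safe and that two can fail. The positive result holds because local measurements cannot raise the energy on average, if the appended layer is adjusted to the outcome. The negative result uses error-detecting codes: a few decoded copies of a code state lock many other copies at infinite temperature. Unlike the examples above, the resulting minima are exact, occur for the simplest Hamiltonian, and are stable against arbitrary small changes of every tensor and gate. They mark a limit to extensions of Ref. [8] and do not contradict its theorems on bare MPS.

*Basic setup.—*An $L$-layer augmented MPS is the ansatz

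$$|\Psi(\theta)\rangle=V_L\cdots V_1|\Psi_{\rm MPS}(A)\rangle .\tag{1}$$

The MPS has open boundaries. It is parametrized by canonical tensors with any center, or by the unitaries of its sequential circuit. Each layer is a product of independent, arbitrary unitaries on fixed disjoint sets of sites, which need not be contiguous. The parameter space $\Theta$ is compact, and the energy is $\mathcal E(\theta)=\langle\Psi(\theta)|H|\Psi(\theta)\rangle$. As in Ref. [8], local minima need not be strict.

Our negative results use a stronger notion. A *trap at energy $E$ with barrier $\delta>0$* is a closed set $\Omega\subset\Theta$ such that

$$\min_\Omega\mathcal E=E,\qquad \mathcal E\geq E+\delta\ \text{ on }\partial\Omega .\tag{2}$$

Its minimizers are local minima. No continuous descent that starts in $\Omega$ below $E+\delta$ can leave it, and these starting points have positive Haar measure. A trap therefore affects ordinary and natural gradient flow alike.

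*One extra layer.—*Let $B$ run over the gates of a single layer, counting each uncovered site as a gate of its own. We call $H$ *monotone* if each $B$ has an ordered orthonormal basis $|0\rangle,|1\rangle,\ldots$ in which

$$H=\sum_{\mathbf r}E(\mathbf r)\,|\mathbf r\rangle\langle\mathbf r|,\qquad E\text{ nondecreasing in each }r_B .\tag{3}$$

Every sum $\sum_Bh_B$ of terms supported on the gates is monotone. In particular, every on-site Hamiltonian is monotone for every layer.

**Theorem 1.** *For a one-layer augmented MPS with any bond dimensions and any monotone Hamiltonian, every local minimum of $\mathcal E$ is a ground state.*

*Proof outline.—*Complete proofs of all theorems are in the Supplemental Material (SM). A weak measurement on one site maps an MPS to nearby MPS. A small change of the following gate makes each Kraus operator triangular in the basis of Eq. (3), so the average energy cannot increase. At a local minimum, both outcomes must then have the original energy. By analyticity the energy stays constant under local filtering of any strength, and the strongest filtering leads to the ground state. ∎

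The theorem covers rank-deficient points and sums of extensively many terms. It also holds for tree tensor networks, and for depth-two circuits whose first layer covers all sites. Because the gates can have any range, it includes ansatzes with volume-law entanglement.

*Two extra layers.—*Let $H_Z=-\sum_{j=1}^NZ_j$. Its ground energy $-N$ is attained by every ansatz of the form (1).

**Theorem 2.** *Let $k\geq2$ and $n\geq1$, and consider qubit MPS of uniform bond dimension $D=2^k$.*

*(a) On $N=48(k-1)n$ qubits there is a two-layer augmented MPS, with four-qubit gates in the first layer and six-qubit gates in the second, for which $H_Z$ has a trap at energy $-3N/4$.*

*(b) For every $\varepsilon\in(0,1)$ there is an $m$, depending only on $\varepsilon$, with the following property. On $N=12m(k-1)n$ qubits there is such an ansatz, with $m$-qubit gates in the first layer, for which $H_Z$ has a trap at energy at least $-\varepsilon N$.*

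*In both cases the gate range and the barrier are independent of $n$, and there are at least $2^n-1$ traps above the ground energy with disjoint sets of minimizers.*

*Proof outline.—*Arrange the qubits in arrays with $m$ rows, and let the MPS prepare the same code state on every row. The first layer applies one invertible binary matrix to every column. This transversal operation fixes the state, but it spreads an error on one row over many rows. The second layer decodes $c$ of the rows to $|0\cdots0\rangle$. The other rows stay in the code state, where $\langle Z_j\rangle=0$.

Every perturbation other than a gauge transformation entangles a decoded row with the rest, at a cost of second order. The undecoded rows can gain energy at that order only through perturbations that disturb many decoded rows at once. The cost then exceeds the gain. ∎

Part (b) is optimal up to $\varepsilon$. A rotation of any output qubit can be absorbed into the ansatz, so at a local minimum each Bloch vector vanishes or points along $+z$. Hence no local minimum of $H_Z$ has positive energy.

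Part (a) shows that a large bond dimension is no protection. Pulled back through both layers, each $Z_j$ acts on at most 24 qubits, whatever $D$ is. For $D\geq2^{12}$ the MPS can put these qubits in any pure state, yet the trap persists. The 24 qubits are not contiguous, and their spread grows as $\log D$.

The mechanism depends very little on the Hamiltonian. Write a traceless nearest-neighbor Hamiltonian as

$$H=\sum_jf_j+\sum_jJ_{j,j+1},\qquad \|f_j\|,\ \|J_{j,j+1}\|\leq1,\tag{4}$$

where $f_j$ and $J_{j,j+1}$ contain only Pauli strings of weight one and two, respectively. For an interval $R$, let $h_R$ be the sum of the terms inside $R$.

**Theorem 3.** *Let $D=2^k\geq4$, $\ell=6(k-1)$, $\gamma>0$ and $\varepsilon\in(0,1)$. There is an $m=m(\gamma,\varepsilon)$ such that, for every multiple $N$ of $2m\ell$, some two-layer augmented MPS of bond dimension $D$, with gates on $m$ and $\ell$ qubits, has the following property. Let $H$ be any Hamiltonian of the form (4) such that $h_R$ has a unique ground state and gap at least $\gamma$ for every interval $R$ of length $\ell$. Then $H$ has a trap at energy at least $-\varepsilon N$, whereas $\min\mathcal E\leq-\gamma N/(48\ell^2)$.*

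For small $\varepsilon$ the trap thus lies extensively above the variational minimum. After rescaling, examples include the antiferromagnetic Heisenberg chain [12] and the Ising chain in any nonzero transverse field. Here we do not claim a barrier uniform in $N$.

*Local minimum distribution.—*Following Ref. [8], let $\mathcal P_{\mathcal E}(E)$ be the probability that natural gradient flow from Haar-random gates converges to a local minimum of energy at most $E$. Under the assumptions of Theorem 1, this distribution has no weight above the ground energy. The traps of Theorems 2 and 3 capture the flow with positive probability. Failure becomes typical once the MPS is cut into six-qubit pieces, which turns the ansatz into a circuit of depth three.

**Theorem 4.** *There is a constant $\eta>0$ such that, for every multiple $N$ of 24, some depth-three circuit of universal gates on at most six qubits satisfies*

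$$\mathcal P_{\mathcal E}\big(-(1-\eta)N\big)\leq e^{-\eta N}\qquad\text{for }H=H_Z .\tag{5}$$

*More strongly, with probability at least $1-e^{-\eta N}$ the energy stays above $-(1-\eta)N$ throughout the natural or ordinary gradient flow.*

*Discussion.—*For on-site Hamiltonians, the absence of poor local minima extends to one arbitrary layer after an MPS, and no statement covering all layer geometries extends it to two. For ordinary circuits the threshold lies between depths two and three. Weak frustration and sufficient expressibility cannot repair this, since the examples of Theorem 2 have no frustration and contain the exact ground state.

Both proofs build on known ideas. Theorem 1 uses the monotonicity of entanglement under local measurements [13, 14]. The locally minimized energy is known to be such a monotone for bipartite pure states [15], and triangular factorizations are standard in tensor scaling [16]. The traps use transversal gates of CSS codes [17]. Their rigidity is related to the discreteness of transversal gates [18] and to stabilizer tests that mix several copies of a state [19, 20]. The matrix in Theorem 2(a) is the "anti-identity" of Ref. [19].

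Our architectures are designed for the purpose, and we do not estimate $\delta$ or $\eta$, which may be very small. We leave open the case $D=2$, the case of a single one-qubit observable, and whether trapping is typical at uniform bond dimension.

### References

1. E. R. Anschuetz and B. T. Kiani, Nat. Commun. **13**, 7760 (2022).
2. X. You and X. Wu, *Exponentially many local minima in quantum neural networks*, arXiv:2110.02479.
3. H.-Y. Huang *et al.*, *Learning shallow quantum circuits*, arXiv:2401.10095, Sec. 10.
4. N. A. Nemkov, E. O. Kiktenko, and A. K. Fedorov, *Barren plateaus are swamped with traps*, arXiv:2405.05332.
5. M. Larocca *et al.*, Nat. Comput. Sci. **3**, 542 (2023).
6. S. R. White, Phys. Rev. Lett. **69**, 2863 (1992).
7. C. Schön *et al.*, Phys. Rev. Lett. **95**, 110503 (2005).
8. H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, and T. Xiang, *Absence of poor local minima in matrix product states*, arXiv:2606.09988.
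9. Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson, *Benign loss landscapes can coexist with worst-case hardness*, arXiv:2609.13057.
10. T. Felser, S. Notarnicola, and S. Montangero, Phys. Rev. Lett. **126**, 170603 (2021).
11. X. Qian and M. Qin, Chin. Phys. Lett. **40**, 057102 (2023).
12. E. Lieb and D. Mattis, J. Math. Phys. **3**, 749 (1962).
13. M. A. Nielsen, Phys. Rev. Lett. **83**, 436 (1999).
14. G. Vidal, J. Mod. Opt. **47**, 355 (2000).
15. M. Alimuddin, T. Guha, and P. Parashar, Phys. Rev. A **99**, 052320 (2019).
16. P. Bürgisser *et al.*, *Efficient algorithms for tensor scaling, quantum marginals and moment polytopes*, FOCS (2018).
17. A. R. Calderbank and P. W. Shor, Phys. Rev. A **54**, 1098 (1996); A. Steane, Proc. R. Soc. A **452**, 2551 (1996); P. W. Shor, *Fault-tolerant quantum computation*, FOCS (1996).
18. B. Eastin and E. Knill, Phys. Rev. Lett. **102**, 110502 (2009).
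19. D. Gross, S. Nezami, and M. Walter, Commun. Math. Phys. **385**, 1325 (2021).
20. K. Bu, W. Gu, and A. Jaffe, arXiv:2306.09292.
21. J. Haegeman, M. Mariën, T. J. Osborne, and F. Verstraete, J. Math. Phys. **55**, 021902 (2014); S. Holtz, T. Rohwedder, and R. Schneider, Numer. Math. **120**, 701 (2012).

---

# Supplemental Material

## I. Preliminaries and basic setup

### A. The MPS manifold

Divide a chain into *segments* by marking some cuts, and fix a rank bound at each marked cut. Let $\mathcal V$ be the compact set of pure states, up to phase, whose Schmidt ranks obey these bounds. We use the following standard fact [21]. If a state $\Phi$ attains every bound, then near $\Phi$ the set $\mathcal V$ is an embedded manifold. Its tangent space is spanned by the variations of a single tensor, where $\Phi$ is written as an MPS with one tensor per segment.

Suppose also that $\Phi$ is a product of factors, each crossing at most one marked cut. Then each tensor is an injective map from its virtual indices to its segment, so any variation of it is produced by an operator on that segment. For qubits, therefore,

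$$T_\Phi\mathcal V=\operatorname{span}_{\mathbb C}\{P\Phi:\ P\text{ a Pauli string on one segment}\}\,/\,\mathbb C\Phi .\tag{S1}$$

### B. Code states and syndromes

For a linear code $C\subset\mathbb F_2^\ell$, let $|\phi\rangle\propto\sum_{u\in C}|u\rangle$. The *syndrome* of a Pauli string $P\propto X^aZ^b$ is $(a+C,\,b+C^\perp)$. Syndromes add under multiplication. The vectors $P\phi$ and $P'\phi$ are proportional if the syndromes agree, and orthogonal otherwise.

The Schmidt rank of $\phi$ across a cut is $2^{\dim C-\dim C_L-\dim C_R}$, where $C_L$ and $C_R$ are the subcodes supported on the two sides. Pauli strings are always taken to be Hermitian.

**Lemma S1.** *Let $D=2^k\geq4$ and $\ell=6(k-1)$. There is a code state $\phi$ on $\ell$ ordered qubits such that:*

1. *Every Pauli string of weight one or two has nonzero syndrome.*
2. *The Schmidt rank is at most $D$ at every cut, and equals $D$ at some cut.*
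3. *The state is a product of six-qubit states.*

**Proof.** Let $C_6$ be generated by $111000$, $100110$, $010011$. Its dual is generated by $101100$, $110010$, $011001$. All nonzero words of both codes have weight three or four. The Schmidt ranks of the code state are $2,4,4,4,2$.

Take $k-1$ copies, which gives properties 1 and 3. List the first qubit of each of the first $k-2$ copies. Then list the whole last copy. Finally list the remaining five qubits of each other copy, one copy at a time. The rank reaches $4\cdot2^{k-2}=D$ inside the last copy and is at most $2^{k-1}$ elsewhere. ∎

## II. Theorems and proofs

### A. One extra layer: Proof of Theorem 1

Let $(A,V)$ be a local minimum, with $V=\bigotimes_BV_B$ and $\psi=\Psi_{\rm MPS}(A)$. We may assume that $A$ consists of canonical tensors, because the map from unitaries to isometries is open. We may also assume that every site is covered by a gate, because a one-site gate can be absorbed continuously into $A$.

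*A group action.* Let $g=\bigotimes_jg_j$ be a product of invertible one-site operators, and put $g_B=\bigotimes_{j\in B}g_j$. Take the QR decomposition

$$g_BV_B^\dagger=(V_B')^\dagger T_B,\tag{S2}$$

where $V_B'$ is unitary and $T_B$ is upper triangular, with positive diagonal, in the basis of Eq. (3). Define

$$g\cdot(\psi,V)=\big(g\psi/\|g\psi\|,\ V'\big).$$

Uniqueness of the QR decomposition makes this a group action. It changes the output state $\Psi=V\psi$ to a multiple of $(\bigotimes_BT_B)\Psi$. The energy $e(g)$ of the new output is real analytic in $g$ and is unchanged by positive rescaling of $g$.

The identity is a local minimum of $e$. To see this, apply $g$ to the tensors $A$ and restore the canonical form by polar decompositions, sweeping toward the center. Each matrix being decomposed is an invertible matrix times an isometry, so it is injective and its polar factors are continuous. The new tensors therefore depend continuously on $g$ and equal $A$ at $g=1$. No assumption on the Schmidt ranks of $\psi$ is needed.

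*Measurements do not raise the energy.* Start from any pair $(\psi,V)$. Let $X$ be Hermitian on one site of $B$, with $\|X\|<1$, and set $K_\pm=\sqrt{(1\pm X)/2}$. The corresponding triangular factors $T_\pm=V'_{B,\pm}K_\pm V_B^\dagger$ satisfy $\sum_\pm T_\pm^\dagger T_\pm=1$.

Let $\Pi_r$ project onto the levels $r,r+1,\ldots$ of $B$. Triangularity gives $\Pi_rT_\pm=\Pi_rT_\pm\Pi_r$, so

$$\sum_\pm T_\pm^\dagger\Pi_rT_\pm=\Pi_r\Big(\sum_\pm T_\pm^\dagger\Pi_rT_\pm\Big)\Pi_r\leq\Pi_r .$$

A monotone Hamiltonian can be written as $H=1_B\otimes W_0+\sum_{r\geq1}\Pi_r\otimes W_r$, with $W_r\geq0$ for $r\geq1$. Hence $\sum_\pm T_\pm^\dagger HT_\pm\leq H$. With the positive probabilities $p_\pm=\|K_\pm\psi\|^2$, this reads

$$\sum_\pm p_\pm\,\mathcal E\big(K_\pm\cdot(\psi,V)\big)\leq\mathcal E(\psi,V).\tag{S3}$$

*The function $e$ is constant on positive $g$.* Choose $\tau\in(0,1)$ such that $e(g)\geq e(1)$ for all $g=\bigotimes_j(1+X_j)^{1/2}$ with Hermitian $X_j$ of norm less than $\tau$. Suppose that such a $g$ has $X_j=0$ and $e(g)=e(1)$. Apply Eq. (S3) at $g\cdot(\psi,V)$, with any $X$ of norm less than $\tau$ on site $j$. Both energies on the left are at least $e(1)$, so both equal $e(1)$.

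Turning on the $X_j$ one at a time shows that $e=e(1)$ on this whole neighborhood. By analyticity, $e(g)=e(1)$ whenever all $g_j$ are positive definite.

*The constant is the ground energy.* Choose a product state $|a\rangle=\bigotimes_j|a_j\rangle$ with $\langle a|\psi\rangle\neq0$ and $\langle a_B|V_B^\dagger|0\rangle\neq0$ for every $B$. A generic choice works. Take $g_j=|a_j\rangle\langle a_j|+t\,1$ and let $t\downarrow0$.

Up to phases, $g\psi/\|g\psi\|$ tends to $|a\rangle$. By Eq. (S2), $(V_B')^\dagger|0\rangle$ is proportional to $g_BV_B^\dagger|0\rangle$, so it tends to $|a_B\rangle$. The output state therefore tends to $|\mathbf 0\rangle$. Thus $e(1)=E(\mathbf 0)$, which is the ground energy. ∎

The only property of MPS used is that $\psi\mapsto g\psi/\|g\psi\|$ can be realized by a continuous change of parameters near $g=1$. This holds for tree tensor networks, by sweeping from the leaves. It also holds for products of arbitrary block states, which gives the statement for depth-two circuits.

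### B. The reference circuit

An *array* is a set of qubits arranged in $m$ rows and $\ell$ columns. Rows $1,\ldots,c$ are *decoded* and the others are *idle*. The $m-c$ idle qubits of one column form an *idle block*.

Let $\Phi$ be the product of the state $\phi$ of Lemma S1 over all rows of all arrays. The syndrome of a Pauli string is now its list of row syndromes. We say that the string *excites* the rows where this list is nonzero.

Call $M\in\mathrm{GL}(m,\mathbb F_2)$ *$(c,w)$-spreading* if, in each of $M$ and $M^{-T}$, the columns restricted to their first $c$ entries are pairwise distinct and have weight at least $w$. We always require $w\geq2$.

**Lemma S2.** *A $(3,2)$-spreading matrix exists for $m=4$. For each $\varepsilon\in(0,1)$ and all large $m$, a $(c,w)$-spreading matrix exists with $c=\lfloor\varepsilon m/2\rfloor$ and $w=\lceil c/4\rceil$.*

**Proof.** For $m=4$, take zeros on the diagonal and ones elsewhere. Then $M^{-T}=M$, and the restricted columns are $011,101,110,111$.

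For large $m$, draw $M$ uniformly. Each column of $M$, and each sum of two distinct columns, is a uniform nonzero vector. The same holds for $M^{-T}$. By Hoeffding's inequality, such a vector has fewer than $c/4$ ones among its first $c$ entries with probability at most $e^{-c/8}$. There are $m(m+1)$ vectors to check, so the union bound applies. ∎

On every column apply the gate $U_M:|u\rangle\mapsto|Mu\rangle$, and let $\mathbf U$ be the product of these gates. It replaces the rows of a computational basis state by invertible linear combinations of them. Since $C$ is linear, $\mathbf U\Phi=\Phi$.

Write $\widetilde P=\mathbf UP\mathbf U^\dagger$. On a column, this conjugation sends $X^a$ to $X^{Ma}$ and $Z^b$ to $Z^{M^{-T}b}$. It acts on the two parts of the row syndromes by the same matrices. A spreading matrix therefore has two properties:

- **(P1)** If $P$ excites exactly one row of an array, then $\widetilde P$ excites at least $w$ decoded rows of that array.
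- **(P2)** If $P$ has weight one or two and lies in one column, then $\widetilde P$ acts nontrivially on a decoded qubit.

Lemma S1 gives a third:

- **(P3)** A Pauli string supported on at most two columns excites every row on which it acts nontrivially.

We place the arrays along a chain in three ways.

1. *Chain layout.* A *cell* consists of two arrays, listed row by row and alternating between the arrays. It has $2m\ell$ qubits, and the chain is a sequence of cells. Inside each row we mark one cut where $\phi$ has rank $D$, and we give it the bound $D$.
2. *Cell layout.* Take a single cell as above and add a register of $k$ qubits at each end, in the state $|0\cdots0\rangle$. The registers join the first and last segments, and their bit flips are included in the syndrome. No gate or Hamiltonian term acts on them.
3. *Product layout.* Take a single array, listed row by row. Mark the cuts between rows and give them the bound one.

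In every layout, Eq. (S1) applies and **each segment meets at most one row of each array**. In the chain layout, $\Phi$ is an MPS of bond dimension $D$, and every MPS of bond dimension $D$ belongs to $\mathcal V$.

### C. Gauge fixing

Let $\mathcal X$ be the compact space of pairs $(\psi,U)$, where $\psi\in\mathcal V$ and $U$ is a product of arbitrary column gates, each taken up to phase. Define the continuous function

$$F(\psi,U)=\min_V\ \langle\psi|U^\dagger V^\dagger HVU|\psi\rangle ,\tag{S4}$$

where $V$ ranges over products of arbitrary unitaries on the decoded rows and the idle blocks. Every second layer that we use is of this form, so $F$ bounds its energy from below.

The function $F$ is invariant under a compact *gauge group* $\mathcal G$, made of the following operations:

- Apply one-qubit unitaries to $\psi$ and undo them at the inputs of the column gates.
- Follow a column gate by one-qubit unitaries on its decoded qubits and any unitary on its idle block.
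- In the cell layout, apply any unitary to either register.

We now choose coordinates for the remaining directions at $(\Phi,\mathbf U)$. Consider the syndromes $s$ that excite at least one row and arise from a Pauli string on a single segment. For each, choose one such string $P_s$ and let $\sigma(s)$ be its segment. Put

$$\Phi(z)\propto\bigotimes_{\text{segments }\sigma}\Big(1+\sum_{s:\,\sigma(s)=\sigma}z_sP_s\Big)\Phi,\qquad z_s\in\mathbb C,\tag{S5}$$

normalized to one. This state lies in $\mathcal V$.

Call a nonidentity Pauli string on a column *essential* unless it acts on just one decoded qubit, lies inside the idle block, or equals $\pm\widetilde S$ for a one-qubit Pauli operator $S$. Put

$$U(y)=\bigotimes_{\text{columns}}\exp\Big(i\sum_{P\text{ essential}}y_PP\Big)U_M,\qquad y_P\in\mathbb R .\tag{S6}$$

We write $x=(z,y)$ and $F(x)=F(\Phi(z),U(y))$. Constants in $O(\cdot)$ may depend on the system under study.

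**Lemma S3.** *Suppose that $F(x)>F(0)$ for all sufficiently small $x\neq0$. Then there are a closed $\mathcal G$-invariant neighborhood $\mathcal N$ of $(\Phi,\mathbf U)$ and a $\delta>0$ such that $F\geq F(0)$ on $\mathcal N$ and $F\geq F(0)+\delta$ on $\partial\mathcal N$.*

**Proof.** We check that the coordinate and gauge directions together span the tangent space of $\mathcal X$. By Eq. (S1), the $z_s$ span $T_\Phi\mathcal V$, apart from variations of a register alone, which are gauge directions.

For a column gate, the first two kinds of inessential strings are gauge directions. A direction $\widetilde S$ is a gauge direction combined with a variation of $\psi$ inside $\mathcal V$. The remaining strings are the essential ones.

Thus $(g,x)\mapsto g\cdot(\Phi(z),U(y))$ is a submersion at $(1,0)$. Let $\mathcal N$ be the image of $\mathcal G\times\{|x|\leq r\}$ for small $r$. It is compact, and it contains the orbit of $(\Phi,\mathbf U)$ in its interior. Off this orbit, $F>F(0)$ on $\mathcal N$. Compactness of $\partial\mathcal N$ gives $\delta$. ∎

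### D. Reduced states to second order

We first record two estimates for the state $\Phi(z)$. Expand the unnormalized expectation of a Pauli string $P$ using Eq. (S5). A term of degree $r$ vanishes unless the syndrome of $P$ is a sum of $r$ of the syndromes $s$. Such a sum excites at most $r$ rows of each array. Therefore

$$P\text{ excites at least }r\text{ rows of one array}\quad\Longrightarrow\quad\langle P\rangle_{\Phi(z)}=O(|z|^r).\tag{S7}$$

For a one-qubit Pauli operator $S$ in an array, with syndrome $[S]$, the same expansion gives

$$|\langle S\rangle_{\Phi(z)}|\leq2|z_{[S]}|+O(|z|^2).\tag{S8}$$

From now on, unlabeled expectations and reduced states refer to

$$\chi(x)=U(y)\Phi(z)=\Phi+\sum_sz_s\widetilde P_s\Phi+i\sum_Py_PP\Phi+O(|x|^2).\tag{S9}$$

Each coordinate $x_\alpha$ multiplies a Pauli string in Eq. (S9). Let $\nu_\alpha$ be the number of decoded rows that this string excites.

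**Lemma S4.** *Every coordinate has $\nu_\alpha\geq1$, and every $z$-coordinate has $\nu_\alpha\geq w$. Moreover,*

$$\sum_{R\text{ decoded}}\big(1-\lambda_{\max}(\rho_R)\big)=\sum_\alpha\nu_\alpha|x_\alpha|^2+O(|x|^3).\tag{S10}$$

**Proof.** Each $P_s$ excites exactly one row of some array, so (P1) gives $\nu_\alpha\geq w$. An essential string acts on a decoded qubit and on at least one further qubit, and (P3) applies to it. Hence every string in Eq. (S9) excites a decoded row and at least one other row.

These strings have pairwise distinct syndromes. For two strings $\widetilde P_s$ this holds by construction, since conjugation by $\mathbf U$ permutes syndromes. For two essential strings it follows from (P3), applied to their product. Finally, suppose that an essential $P$ had the syndrome of some $\widetilde P_s$. Then the column string $\mathbf U^\dagger P\mathbf U$ would excite at most one row. By (P3) it would have weight one, so $P$ would not be essential. The first-order vectors in Eq. (S9) are therefore orthonormal.

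Fix a decoded row $R$ and write $\Phi=\phi\otimes\xi$. The quantity $1-\lambda_{\max}(\rho_R)$ is the squared distance from $\chi(x)$ to the vectors that factorize between $R$ and its complement. These vectors form a manifold near $\Phi$, with tangent vectors $\phi\otimes u+v\otimes\xi$.

A first-order vector that does not excite $R$ is tangent to this manifold. One that excites $R$ also excites another row, so it is normal. The squared distance is thus the sum of $|x_\alpha|^2$ over the coordinates exciting $R$, up to $O(|x|^3)$. Summing over $R$ proves the claim. ∎

For an idle block $B$, define

$$\Delta_B=\Big(\sum_{Q\neq1}\langle Q\rangle^2\Big)^{1/2},$$

where $Q$ runs over the Pauli strings on $B$. This measures the distance of $\rho_B$ from the maximally mixed state.

**Lemma S5.** *The idle blocks satisfy*

$$\sum_B\Delta_B\leq2\sum_{\alpha:\,\nu_\alpha\geq w}|x_\alpha|^2+O(|x|^3).\tag{S11}$$

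**Proof.** For $Q\neq1$ on $B$, write

$$U(y)^\dagger QU(y)=Q_0+Q_1,\qquad Q_0=\mathbf U^\dagger Q\mathbf U,\qquad Q_1=i\sum_Py_P\,\mathbf U^\dagger[Q,P]\mathbf U+O(|y|^2).\tag{S12}$$

All of these terms, including the remainder, are traceless operators on the column of $B$. By (P3) and Eq. (S7), a string of weight $r$ on this column has expectation $O(|z|^r)$ in $\Phi(z)$.

By (P2), $Q_0$ has weight at least three. So $Q_0$ and the remainder both contribute $O(|x|^3)$. A commutator contributes at second order only if $P\propto Q\widetilde S$ for a one-qubit Pauli operator $S$ on the column. Equation (S8) then gives

$$|\langle Q\rangle|\leq4\sum_S|z_{[S]}|\,|y_{Q\widetilde S}|+O(|x|^3).$$

The Cauchy–Schwarz inequality and $4ab\leq2a^2+2b^2$ yield

$$\Delta_B\leq2\sum_S|z_{[S]}|^2+2\sum_{Q,S}y_{Q\widetilde S}^2+O(|x|^3).\tag{S13}$$

It remains to check that no coordinate is counted twice. By (P2), the restriction of $Q\widetilde S$ to the decoded qubits determines $S$, and then $Q$ is determined as well. By (P3), different one-qubit operators $S$ have different syndromes. So each coordinate appears at most once when Eq. (S13) is summed over $B$. Each one that appears has $\nu_\alpha\geq w$, by (P1). ∎

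We convert these two lemmas into energy bounds. If $h$ acts on a row $R$ and has a unique ground state, with energy $E_0(h)$ and gap at least $\gamma$, then every unitary $V_R$ satisfies

$$\langle V_R^\dagger hV_R\rangle\geq E_0(h)+\gamma\big(1-\lambda_{\max}(\rho_R)\big).\tag{S14}$$

Next let $f$ be a sum of traceless one-qubit operators of norm at most $b$, one on each qubit of $B$. Its Pauli coefficients have Euclidean norm at most $b\sqrt{m-c}$, and conjugation preserves this norm. Hence every unitary $V_B$ satisfies

$$\langle V_B^\dagger fV_B\rangle\geq-b\sqrt{m-c}\;\Delta_B .\tag{S15}$$

### E. Traps for the on-site Hamiltonian: Proof of Theorem 2

Take $H=H_Z$ in any of the three layouts. Let $F_*$ be minus the number of decoded qubits. Equations (S10), (S11), (S14) and (S15), with $\gamma=2$ and $b=1$, give

$$F(x)\geq F_*+2\sum_\alpha\nu_\alpha|x_\alpha|^2-2\sqrt{m-c}\sum_{\alpha:\,\nu_\alpha\geq w}|x_\alpha|^2-O(|x|^3).\tag{S16}$$

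At $x=0$, the value $F_*$ is attained by six-qubit gates that map each factor of each decoded row to $|000000\rangle$. Thus $F(0)=F_*$.

The quadratic form in Eq. (S16) is positive definite if $w>\sqrt{m-c}$. This holds for $(m,c,w)=(4,3,2)$. It also holds for the second family of Lemma S2 once $m$ is large in terms of $\varepsilon$. In both cases Lemma S3 applies.

The ansatz is an MPS of bond dimension $D$ on $n$ cells, followed by all column gates and then by the six-qubit gates on the decoded rows. Every appended gate lies inside one cell. To obtain a barrier independent of $n$, take $\mathcal X$, $\mathcal N$ and $\delta$ from the *cell layout*.

Fix a parameter point $\theta$ and a cell $a$. The MPS has a support of dimension at most $D$ on the part of the chain to the left of $a$, and likewise on the right. Map these two supports isometrically into the registers. The result belongs to $\mathcal V$ and is unique up to register unitaries. Together with the column gates of $a$, it defines a point $\pi_a(\theta)\in\mathcal X/\mathcal G$.

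The map $\pi_a$ is continuous. Indeed, along a convergent sequence of parameters, the compressing isometries have convergent subsequences, and each limit compresses the limiting state. Compression does not change the reduced state of the cell, so the energy of cell $a$ is at least $F(\pi_a(\theta))$.

For a nonempty set $I$ of cells, define

$$\Omega_I=\{\theta:\ \pi_a(\theta)\in\mathcal N/\mathcal G\text{ for all }a\in I\}.$$

On this closed set, each cell in $I$ has energy at least $-2c\ell$. Every other cell has energy at least $-2m\ell$. These bounds are attained together by putting the reference circuit on the cells in $I$ and the ground state on the others.

At a point of $\partial\Omega_I$, some $\pi_a$ with $a\in I$ lies in $\partial\mathcal N/\mathcal G$, and the energy is higher by at least $\delta$. So $\Omega_I$ is a trap with barrier $\delta$ at energy

$$E_I=-N+2(m-c)\ell\,|I| .$$

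Different sets $I$ have disjoint sets of minimizers, because the cell energies of a minimizer determine $I$. When $I$ contains all cells, $E_I=-cN/m$. This equals $-3N/4$ in case (a) and is at least $-\varepsilon N$ in case (b). ∎

### F. Traps for interacting chains: Proof of Theorem 3

Interactions require one more estimate.

**Lemma S6.** *Let $Q\neq1$ be a Pauli string on an idle block.*

1. *If $Q'\neq1$ is a Pauli string on another idle block, then $\langle QQ'\rangle=O(|x|^3)$.*
2. *If $Q'$ is a Pauli string on a decoded row of another array, then $\langle QQ'\rangle=\langle Q\rangle\langle\phi|Q'|\phi\rangle+O(|x|^3)$.*

**Proof.** Pull both strings back through $U(y)$. As in Eq. (S12), this gives $Q_0+Q_1$ and $Q_0'+Q_1'$, with $Q_1$ and $Q_1'$ of order $|y|$. We evaluate their product in $\Phi(z)$ using Eq. (S7).

In case 1, every string in the product is supported on two columns and is nontrivial on both, so (P3) applies. A term containing $Q_0$ or $Q_0'$ excites at least three rows of one array and contributes $O(|z|^3)$. The term $Q_1Q_1'$ contributes $O(|y|^2|z|)$.

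In case 2, the two factors act on different arrays. Terms containing $Q_0$ again contribute $O(|z|^3)$, and $Q_1Q_1'$ contributes $O(|y|^2|z|)$. Only $Q_1Q_0'$ remains.

If $Q'$ has nonzero syndrome, then $\langle\phi|Q'|\phi\rangle=0$. Since $Q'$ excites only one row, (P1) shows that $Q_0'$ excites at least two. Hence $Q_1Q_0'$ contributes $O(|y||z|^2)$.

If $Q'$ has zero syndrome, choose its sign so that $Q'\phi=\phi$. The projector $\Pi=(1-Q_0')/2$ annihilates $\Phi$ and commutes with $Q_1$. So $Q_1-Q_1Q_0'=2\Pi Q_1\Pi$ has expectation $O(|y||z|^2)$. The claim follows because $\langle Q_1\rangle_{\Phi(z)}=\langle Q\rangle+O(|z|^3)$. ∎

We now prove the theorem. Use the chain layout and the second family of Lemma S2, with $m$ so large that $\gamma w>4\sqrt m$. The first layer consists of the column gates. The second has one $\ell$-qubit gate on each decoded row.

Within each cell, list the decoded rows of the first array in positions $1,\ldots,c$ of that array. List those of the second array in its positions $c+1,\ldots,2c$. Since $2c<m$, no two decoded rows are adjacent in the chain. Adjacent rows always belong to different arrays.

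Fix any $V$ in Eq. (S4) and sort the terms of $H$ as follows. All errors are uniform in $V$.

- Terms inside a decoded row $R$ sum to $h_R$, and Eq. (S14) applies.
- A coupling between two idle qubits joins two different idle blocks. After conjugation by $V$, it is a combination of strings $QQ'$ with $Q,Q'\neq1$. It contributes $O(|x|^3)$ by Lemma S6.
- A coupling $J$ between an idle qubit and a decoded row $R$ joins two arrays. By Lemma S6, up to $O(|x|^3)$ it can be replaced by its partial expectation in the state $V_R\phi$. This is a traceless operator of norm at most one on the idle qubit.
- The remaining terms are the fields $f_j$ on idle qubits.

An idle qubit has at most one decoded neighbor. The last two kinds of terms are therefore bounded together by Eq. (S15) with $b=2$. Setting $F_*=\sum_{R\text{ decoded}}E_0(h_R)$, we obtain

$$F(x)\geq F_*+\gamma\sum_\alpha\nu_\alpha|x_\alpha|^2-4\sqrt m\sum_{\alpha:\,\nu_\alpha\geq w}|x_\alpha|^2-O(|x|^3).\tag{S17}$$

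The quadratic form is positive definite by the choice of $m$. At $x=0$, the value $F_*$ is attained by mapping each decoded row to the ground state of $h_R$, because every term touching an idle qubit then has zero expectation. Hence Lemma S3 applies.

Let $\pi:\Theta\to\mathcal X$ be the continuous map that records the MPS and the first layer. Then $\mathcal E\geq F\circ\pi$, and the boundary of $\pi^{-1}(\mathcal N)$ lies in $\pi^{-1}(\partial\mathcal N)$. So $\pi^{-1}(\mathcal N)$ is a trap at energy $F_*$. Since $\|h_R\|\leq2\ell$, we have $F_*\geq-2cN/m\geq-\varepsilon N$.

It remains to bound the global minimum. The gap implies $\|h_R\|\geq\gamma/2$, and $h_R$ has fewer than $12\ell$ Pauli terms. One of them, $P_R$, therefore has a coefficient of modulus at least $\gamma/(24\ell)$.

Give every second row the state $(1\mp P_R)/2^\ell$, with the sign that lowers the energy, and make the other rows maximally mixed. This is a mixture of product states with energy at most $-\gamma N/(48\ell^2)$. Some product state does at least as well, and all product states belong to the ansatz. ∎

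### G. Local minimum distribution: Proof of Theorem 4

Use the product layout with $\ell=6$ and $(m,c,w)=(4,3,2)$. It describes a depth-three circuit on 24 qubits. Four six-qubit gates prepare the rows, six four-qubit gates act on the columns, and three six-qubit gates act on the decoded rows.

By Eq. (S16) and Lemma S3, the preimage $\Omega$ of $\mathcal N$ in the parameter space of this circuit is a trap at energy $-18$, with some barrier $\delta$. The interior points of $\Omega$ with energy below $-18+\delta$ form a nonempty open set. Let $p>0$ be its Haar measure.

Place $n=N/24$ copies side by side. The energy is additive over the copies. The state is a product over them, so the quantum Fisher matrix and its pseudoinverse are block diagonal. Under either natural or ordinary gradient flow, each copy therefore evolves on its own, with nonincreasing energy. A copy that starts in the open set above never leaves $\Omega$.

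The copies are initialized independently. By the Chernoff bound, at least $pn/2$ of them start in this set, except with probability at most $e^{-pn/8}=e^{-pN/192}$. Each of these stays at least $6$ above its ground energy $-24$. Throughout the flow, therefore,

$$\mathcal E\geq-N+3pn=-(1-p/8)N .$$

Taking $\eta=p/192$ proves the theorem. ∎
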